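# Imbalance and Transient Time in Cooperative Learning Over Time-Varying Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rate of Nedić, Olshevsky and Uribe for cooperative learning involves two constants of the network: a mixing rate $\lambda$, and a measure $\delta$ of how evenly influence is spread among the agents. We ask how far the second determines the first. When $n$ agents weight their in-neighbors equally on a $B$-strongly connected sequence of directed graphs, we show that every signal reaches every agent with half of its final weight within $O(Bn^2/\delta)$ steps. This order is attained for all $n$ and $B$, with $\delta$ ranging from nearly one to exponentially small. The same theorem lowers the convergence time of Metropolis weights and of regular directed graphs from $O(Bn^3)$ to $O(Bn^2)$. For every symmetric lazy weight rule, we also determine the worst case over time-varying graphs from effective resistances on fixed graphs.

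## I. Introduction

In non-Bayesian learning, each agent of a network combines its private observations with the beliefs of its neighbors [3]. Rules based on geometric averaging discard wrong hypotheses exponentially fast [1], [4], [5], but only after a transient during which evidence spreads through the network.

For time-varying directed graphs, Nedić, Olshevsky and Uribe [1] obtained an exponent proportional to $\delta/n$, the smallest influence of an agent. Their transient is of order $n/(\delta(1-\lambda))$, where $\lambda$ is the rate at which products of the weight matrices converge. They bound $\delta$ and $1-\lambda$ separately, both by exponentially small quantities. This raises a question: can a connected network be slow for any reason other than its size, its communication period $B$, and its imbalance?

The available bounds leave room for another reason, namely the smallest positive weight $\eta$, which is about $1/n$ for the usual rules. Doubly stochastic weights give $1/(1-\lambda)=O(Bn^2/\eta)$ [7]. This is the origin of the cubic bounds for regular directed graphs in [6], [8], and a cubic bound also holds for undirected graphs with fixed degrees [9]. The weighted Lyapunov functions of [10], [11] cover row-stochastic matrices, but their rates also deteriorate with $\eta$.

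The dependence on $\eta$ has been removed when every graph is connected and the stationary distribution is fixed. Quadratic bounds hold for Metropolis weights on fixed graphs [12], [13], and for Metropolis weights and regular graphs on sequences of connected undirected graphs [14]–[16]. The closest of these to our work is that of Shimizu and Shiraga [16], who bound mixing times by static hitting times for irreducible reversible matrices. Disconnected graphs are treated in [15] through the averaged transition matrix, again with a fixed stationary distribution. A quadratic bound for lazy Metropolis weights is stated in [1] without proof, and the later paper [2] states it only for $B=1$.

In this paper we remove the dependence on $\eta$ for these rules in the full setting of [1]. The graphs may be directed and disconnected at every step, and the matrices need not share a stationary distribution. The main tool is a lower bound on the dissipation in a connected window of time that does not depend on the length of the window. We prove it by applying the Hardy–Littlewood maximal inequality to the agents' values.

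Section II contains the model and the results. Section III proves the dissipation inequality, and Section IV derives the convergence rates. Section V constructs the slow networks, and Section VI concludes.

*Notation.* Superscripts index agents, subscripts index time, and a prime denotes transposition. We write $A_{k:t}=A_k\cdots A_t$, with $A_{t-1:t}=I$, and $\operatorname{osc}(x)=\max_i x^i-\min_i x^i$. The unit vectors are $\mathbf e_j$. A *component* of a directed graph is a weakly connected component.

## II. Problem Setup and Main Results

There are $n\ge2$ agents and a set $\Theta$ of $m$ hypotheses. At time $k\ge1$, agent $i$ observes a finitely valued signal $S_k^i$ with law $f^i$. Signals are independent across agents and times. Agent $i$ has likelihoods $l_i(\cdot|\theta)$ and follows the rule of [1]:

$$
\mu_{k+1}^i(\theta)\ \propto\ l_i(S_{k+1}^i|\theta)\prod_{j=1}^n\mu_k^j(\theta)^{[A_k]_{ij}}. \tag{1}
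$$

The matrices $A_k$ and the directed graphs $\mathcal G_k$ are deterministic.

**Assumption 1.** Each $A_k$ is row-stochastic, and $[A_k]_{ij}>0$ exactly when $j=i$ or $i$ listens to $j$ in $\mathcal G_k$. The positive entries are at least some $\eta>0$. The union of the graphs over each window $\{wB,\dots,(w+1)B-1\}$, $w\ge 0$, is strongly connected.

Under this assumption there are stochastic vectors $\phi_t$, with entries bounded away from zero, and constants $C$ and $\lambda<1$ such that $|[A_{k:t}]_{ij}-\phi_t^j|\le C\lambda^{k-t}$ [1], [8]. They satisfy $\phi_t'=\phi_{t+1}'A_t$. The entry $\phi_t^j$ is the weight that every agent eventually gives to the signal $S_t^j$. We set

$$
\delta=n\inf_{t,j}\phi_t^j\in(0,1].
$$

This is the best constant in the inequality $\phi_t^j\ge\delta/n$ used in [1], and it equals one for doubly stochastic weights.

The *delay* $\tau$ is the least $r\ge 1$ such that $[A_{k-1:t}]_{ij}\ge\phi_t^j/2$ for all $i,j,t$ and $k\ge t+r$. It is the analogue of the separation time of a Markov chain.

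We replace $\eta$ by a resistance. For a row-stochastic matrix $W$ with positive diagonal, let

$$
\mathcal E_W(x)=\sum_{i,j}W_{ij}\big(x^j-[Wx]_i\big)^2 .
$$

If the graph of $W$ has one component and at least two nodes, then $\mathcal E_W$ vanishes only on constant vectors, and we define

$$
R(W)=\max_{x\text{ nonconstant}}\frac{\operatorname{osc}(x)^2}{\mathcal E_W(x)} .
$$

This is the largest effective resistance in the electrical network with conductances $W'W$.

**Assumption 2.** There is a constant $\kappa\ge4$ such that, for every $k$:

(a) $[A_k]_{ij}\le\frac\kappa4[A_k]_{ii}$ for all $i,j$;

(b) if $W$ is the block of $A_k$ on a component of $\mathcal G_k$ with $s\ge2$ nodes, then $R(W)\le\kappa s$.

This assumption concerns one matrix at a time. By Lemma 1 below, it always holds with $\kappa=4/\eta$, and it holds with $\kappa=4$ for each of the following rules. Here $\mathcal N_i$ consists of $i$ and the agents it listens to, and $d_i=|\mathcal N_i|-1$.

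- *Equal-neighbor weights* on any directed graph: $1/|\mathcal N_i|$ on each $j\in\mathcal N_i$.
- *Metropolis weights* on an undirected graph: $1/(1+\max\{d_i,d_j\})$ on each edge.
- *Lazy Metropolis weights* on an undirected graph: $1/(2\max\{d_i,d_j\})$ on each edge.

Our main result bounds $\lambda$ and $\tau$ in terms of $\delta$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and define*

$$
T=\left\lceil\frac{1152\,\kappa Bn^2}{\delta}\right\rceil,\qquad
\epsilon(r)=\begin{cases}5T/r,&1\le r<5T,\\ 2^{5-\lfloor r/T\rfloor},&r\ge5T.\end{cases}
$$

*Then, for all $i,j$ and $k>t\ge0$,*

$$
\big|[A_{k-1:t}]_{ij}-\phi_t^j\big|\le\min\Big\{2^{-\lfloor (k-t)/T\rfloor},\ \phi_t^j\,\epsilon(k-t)\Big\}.
$$

*In particular, $\tau\le6T$, and one may take $C=2$ and $\lambda=2^{-1/T}$.*

Both Metropolis rules, and equal-neighbor weights on regular directed graphs, therefore have $\tau=O(Bn^2)$ and $1/(1-\lambda)=O(Bn^2)$. This proves the Metropolis bound announced in [1], with a factor $B$ inserted. The factor is necessary, as a path activated once every $B$ steps shows.

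To pass to beliefs, we use the statistical assumptions of [1], with positive priors for simplicity.

**Assumption 3.** The set $\Theta^*=\bigcap_i\arg\min_\theta d(f^i\|l_i(\cdot|\theta))$ is nonempty and differs from $\Theta$, where $d$ is the Kullback–Leibler divergence. All priors are positive, and all likelihoods are at least $\alpha>0$.

Fix $\theta^*\in\Theta^*$, and let $H^j(\theta)=d(f^j\|l_j(\cdot|\theta))-d(f^j\|l_j(\cdot|\theta^*))\ge0$. Define

$$
\gamma_0=\max_{i,\theta}\log\frac{\mu_0^i(\theta)}{\mu_0^i(\theta^*)},\qquad
\gamma_2=\frac\delta n\min_{\theta\notin\Theta^*}\|H(\theta)\|_1,\qquad
p=\sup_{t,j}\phi_t^j .
$$

**Theorem 2.** *Let Assumptions 1–3 hold. For $\rho\in(0,1)$, put $\xi_k=\log(2nmk^2/\rho)$ and $b=\log(1/\alpha)$. Each of the following bounds holds with probability at least $1-\rho$, simultaneously for all $k\ge1$, all $i$, and all $\theta\notin\Theta^*$.*

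*(a) With $v_k=p\,(k+(8+5\log n)T)$,*

$$
\log\mu_k^i(\theta)\le\gamma_0-\gamma_2(k-7T)+b\sqrt{2v_k\xi_k}.
$$

*(b) If $f^j=l_j(\cdot|\theta^*)$ for all $j$, then*

$$
\log\mu_k^i(\theta)\le\gamma_0-\tfrac34\gamma_2(k-7T)+(4+2b)\xi_k .
$$

In case (b), we obtain $\mu_k^i(\theta)\le\exp(\gamma_0-k\gamma_2/2)$ whenever $k\ge42T$ and $k\gamma_2\ge8(4+2b)\xi_k$. The second condition is a sampling cost that does not involve mixing. For Metropolis weights and one informed agent with a fixed signal law, the transient is thus $O(Bn^2)$. The estimates proved for general $B$ in [1], [2] give order $Bn^4$ or more.

The next two results show that these orders cannot be improved.

**Theorem 3.** *Let $n\ge8$, $B\ge1$ and $2\le h\le n/4$ be integers. There is a $B$-strongly connected sequence of directed graphs whose equal-neighbor weights satisfy*

$$
\delta=\frac{3n}{3n+5\cdot2^h-6h-6},\qquad \tau\ge\frac{Bn^2}{48\,\delta}.
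$$

As $h$ increases, $\delta$ falls from nearly one to order $n2^{-n/4}$, by a factor of at most two at each step.

A *symmetric lazy rule* assigns to each connected undirected graph $G$ a symmetric stochastic matrix $W(G)$. Its diagonal entries are at least $1/2$, and its other entries are positive exactly on the edges. The rule respects relabeling and is applied to each component separately. Let

$$
\kappa^*(n)=\max_{2\le|G|\le n}\frac{R(W(G))}{|G|},
$$

and let $\tau^*(n,B)$ be the largest delay of the rule over $B$-connected sequences on at most $n$ nodes.

**Theorem 4.** *For every symmetric lazy rule, $n\ge6$ and $B\ge2$,*

$$
B\left\lfloor\frac{n^2\kappa^*(\lfloor n/3\rfloor)}{144^2}\right\rfloor\le\tau^*(n,B)\le6\left\lceil4608\,Bn^2\kappa^*(n)\right\rceil .
$$

*Moreover, for each $k$ up to the left-hand side, one of these networks carries a correctly specified problem with two hypotheses, uniform priors and $\alpha=1/4$ in which some agent surely has belief at least $\frac12e^{-k\gamma_2/4}$ in the wrong hypothesis at time $k$.*

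Resistance cannot be replaced here by the spectral gap. Section V gives a rule whose gap is $\Omega(n^{-2})$ on every connected graph, but whose delay is $\Omega(n^3)$ already for $B=2$.

## III. Dissipation Over a Connected Window

We first verify Assumption 2. The use of shortest paths for Metropolis weights follows [12], [14].

**Lemma 1.** *Assumption 1 implies Assumption 2 with $\kappa=4/\eta$. The equal-neighbor, Metropolis and lazy Metropolis rules satisfy Assumption 2 with $\kappa=4$.*

*Proof.* Part (a) is immediate for $\kappa=4/\eta$. For the three rules it holds because $W_{ii}\ge W_{ij}$. For part (b), fix a component with $s$ nodes and two distinct nodes $a,a'$ in it.

Each link lies within some $\mathcal N_i$. Hence there is a chain $\mathcal N_{i_1},\dots,\mathcal N_{i_q}$ in which the first set contains $a$, the last contains $a'$, and consecutive sets intersect. In a shortest chain, the indices are distinct and nonconsecutive sets are disjoint. Thus $q\le s$ and $\sum_r|\mathcal N_{i_r}|\le2s$.

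Let $\omega_r$ be the oscillation of $x$ on $\mathcal N_{i_r}$, and let $\eta_r$ be the least positive weight in row $i_r$. That row contributes at least $\eta_r\omega_r^2/2$ to $\mathcal E_W(x)$. By the Cauchy–Schwarz inequality,

$$
(x^a-x^{a'})^2\le\Big(\sum_r\omega_r\Big)^2\le\mathcal E_W(x)\sum_r\frac2{\eta_r}.
$$

This gives $R(W)\le2s/\eta$ in general, and $R(W)\le4s$ for equal-neighbor weights.

For the Metropolis rules, take a shortest path $i_0,\dots,i_q$ from $a$ to $a'$. The indices $r$ for which a given node belongs to $\mathcal N_{i_r}$ lie among three consecutive integers. The node therefore belongs to at most four of the sets $\mathcal N_{i_r}\cup\mathcal N_{i_{r+1}}$, so

$$
\sum_{r<q}\big(1+\max\{d_{i_r},d_{i_{r+1}}\}\big)\le4s. \tag{2}
$$

Put $z=\mathbf e_a-\mathbf e_{a'}$ and let $\dagger$ denote the pseudoinverse. The effective resistance $z'(I-W)^\dagger z$ is at most the sum of the reciprocal weights along the path. By (2), this sum is at most $4s$ for Metropolis weights and $8s-2$ for lazy Metropolis weights.

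By Gershgorin's theorem, the eigenvalues of $I+W$ are at least $2\min_iW_{ii}$. Hence $z'(I+W)^{-1}z$ is at most $s$ and $2$, respectively. Finally, $\mathcal E_W(x)=x'(I-W^2)x$, and

$$
z'(I-W^2)^\dagger z=\tfrac12z'(I-W)^\dagger z+\tfrac12z'(I+W)^{-1}z\le4s
$$

in both cases. ∎

We recall the weak form of the Hardy–Littlewood maximal inequality.

**Lemma 2.** *Let $\nu$ be a finite measure on $\mathbb R$ and let $\Lambda>0$. The points $y$ such that $\nu([y-r,y+r])>\Lambda r$ for some $r>0$ lie in a set of length at most $4\nu(\mathbb R)/\Lambda$.*

*Proof.* These points lie in the union of the open intervals $J$ with $\nu(J)>\Lambda|J|/2$. A compact subset of this union has a finite cover by such intervals in which no point is covered more than twice. The cover has total length at most $4\nu(\mathbb R)/\Lambda$. ∎

The next lemma is the central step. As in [7], we look at the first link to cross a gap between the agents' values, and as in the $s$-energy method [17], we follow the intervals spanned by components. The difficulty is that a crossing made inside a large component dissipates little, and the same crowd of agents might serve each gap in turn. We show that moving the crowd costs as much as it saves.

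**Lemma 3.** *Let $A_0,\dots,A_{K-1}$ satisfy Assumption 2, and let the union of their graphs be weakly connected. If $x_{t+1}=A_tx_t$, then, whatever the value of $K$,*

$$
\sum_{t=0}^{K-1}\mathcal E_{A_t}(x_t)\ge\frac{\operatorname{osc}(x_0)^2}{576\,\kappa n}.
$$

*Proof.* Assume $D=\operatorname{osc}(x_0)>0$, and write

$$
\sigma_t^i=\sum_j[A_t]_{ij}(x_t^j-x_{t+1}^i)^2,\qquad \Sigma=\sum_{t<K}\sum_i\sigma_t^i .
$$

Set $\Lambda=8n/D$ and take any $\Gamma>8\Sigma/D$. It suffices to prove

$$
\Gamma\Lambda\ge\frac1{9\kappa}, \tag{3}
$$

because the lemma follows on letting $\Gamma\downarrow8\Sigma/D$.

Apply Lemma 2 to two measures. The first has a unit mass at each $x_0^i$, and we use the threshold $\Lambda$. The second has mass $\sigma_t^i$ at each $x_{t+1}^i$, and we use the threshold $\Gamma$. The two exceptional sets have total length less than $D$, so some $y$ strictly between $\min_ix_0^i$ and $\max_ix_0^i$ avoids both. Define

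$$
I(r)=[y-r,y+r],\qquad n_t(r)=\#\{i:x_t^i\in I(r)\},\qquad
\Sigma(r)=\sum_{(t,i):\,x_{t+1}^i\in I(r)}\sigma_t^i .
$$

By the choice of $y$,

$$
n_0(r)\le\Lambda r\quad\text{and}\quad\Sigma(r)\le\Gamma r\qquad\text{for all }r>0. \tag{4}
$$

In particular, $|x_0^i-y|\ge1/\Lambda$ for every $i$.

*Case 1: $n_t(r)\le9\Lambda r$ for all $t\le K$ and $r\ge1/\Lambda$.*

Split the agents into those starting below $y$ and those starting above it. Let $t$ be the first time at which a link joins the two groups. Until then the groups average separately. At time $t$, their values are therefore at most $y-1/\Lambda$ and at least $y+1/\Lambda$, respectively.

Let the component containing this link have $s$ nodes, and let $\ell\ge2/\Lambda$ be the oscillation of $x_t$ on it. Its values at times $t$ and $t+1$ lie in $I(\ell)$, so $s\le9\Lambda\ell$. By (4) and Assumption 2(b),

$$
\Gamma\ell\ge\Sigma(\ell)\ge\frac{\ell^2}{\kappa s}\ge\frac{\ell}{9\kappa\Lambda},
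$$

which is (3).

*Case 2: the condition of Case 1 fails.*

Let $u\ge1$ be the first time at which $n_u(r)>9\Lambda r$ for some $r\ge1/\Lambda$, and fix this $r$. Let $M$ be the set of agents that are outside $I(2r)$ at time $0$ and inside $I(r)$ at time $u$. By (4), $|M|>7\Lambda r$. We bound the cost of their motion in three steps.

*Step 1: the cost of one move.* Suppose that $t<u$ and $x_{t+1}^i\in I(2r)$. Put $h_t^i=\min\{|x_{t+1}^i-x_t^i|,r\}$. Let $q$ be the total weight that row $i$ of $A_t$ gives to the agents $j$ with $|x_t^j-x_{t+1}^i|\ge h_t^i$. Agent $i$ is one of them, so $q\ge[A_t]_{ii}$.

The remaining agents lie in $I(3r)$ at time $t$. By the minimality of $u$, there are at most $27\Lambda r$ of them. By Assumption 2(a), each has weight at most $\kappa q/4$. Since $\kappa\Lambda r\ge4$,

$$
1\le q+\tfrac{27}4\kappa\Lambda r\,q\le7\kappa\Lambda r\,q .
$$

Consequently,

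$$
\sigma_t^i\ge q\,(h_t^i)^2\ge\frac{(h_t^i)^2}{7\kappa\Lambda r}. \tag{5}
$$

*Step 2: the cost of creating intermediate values.* Let $J$ be either $[y-2r,y-r]$ or $[y+r,y+2r]$. Let $Z_t$ consist of the endpoints of $J$ and all values in $J$ held by any agent at times $0,\dots,t$. Let $Q_t(J)$ be the sum of the squared gaps between consecutive points of $Z_t$. By (4), $Z_0$ has at most $2\Lambda r+1\le3\Lambda r$ gaps. Their total length is $r$, so $Q_0(J)\ge r/(3\Lambda)$.

Pass from $Z_t$ to $Z_{t+1}$ by inserting the new values one at a time. If $z=x_{t+1}^i$ falls strictly between consecutive points $a<a'$, the sum of squared gaps drops by $2(z-a)(a'-z)$. No entry of $x_t$ lies in $(a,a')$, and hence

$$
0\le\sum_j[A_t]_{ij}(x_t^j-a)(x_t^j-a')=\sigma_t^i-(z-a)(a'-z).
$$

The drop is thus at most $2\sigma_t^i$. Summing over all insertions gives

$$
Q_u(J)\ge\frac r{3\Lambda}-2\Sigma(2r). \tag{6}
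$$

*Step 3: the cost of the crowd.* Take $i\in M$. Let $t_i<u$ be the last time before $u$ at which its value is outside $I(2r)$, and choose $J$ on that side of $y$. The moves at times $t_i,\dots,u-1$ all end in $I(2r)$, and together they carry the agent across $J$.

Up to time $u$, the agent never holds a value strictly inside a gap of $Z_u$. Each gap is therefore spanned by a single move. The gaps spanned by the move at time $t$ have total length at most $h_t^i$, so

$$
\sum_{t=t_i}^{u-1}(h_t^i)^2\ge Q_u(J).
$$

Sum (5) over these moves and over $i\in M$, and apply (6):

$$
\Sigma(2r)\ge\frac{|M|}{7\kappa\Lambda r}\min_JQ_u(J)\ge\frac1\kappa\Big(\frac r{3\Lambda}-2\Sigma(2r)\Big).
$$

Since $\Sigma(2r)\le2\Gamma r$, we obtain $\Gamma\Lambda\ge1/(6\kappa+12)$. This implies (3) because $\kappa\ge4$. ∎

## IV. Non-Asymptotic Rate of Convergence

We combine Lemma 3 with the weighted variance of [10], [11]. The relative error is then controlled by a Nash-type argument, similar in spirit to those of [15], [16].

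**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $x_{k+1}=A_kx_k$ for $k\ge t$. The mean $\bar x=\phi_k'x_k$ does not depend on $k$. With $U_k=\sum_i\phi_k^i(x_k^i-\bar x)^2$, we have*

$$
\operatorname{osc}(x_{t+r})^2\le\frac Tr\,U_t\qquad\text{for all }r\ge1 .
$$

*Proof.* The identity $\phi_k'=\phi_{k+1}'A_k$ shows that $\bar x$ is constant and that

$$
U_k-U_{k+1}=\sum_i\phi_{k+1}^i\sigma_k^i\ge\frac\delta n\,\mathcal E_{A_k}(x_k).
$$

If $r\ge4B$, the times $t,\dots,t+r-1$ contain at least $r/B-2\ge r/(2B)$ complete windows. The oscillation is nonincreasing, so Lemma 3 gives

$$
U_t\ge\frac r{2B}\cdot\frac\delta n\cdot\frac{\operatorname{osc}(x_{t+r})^2}{576\,\kappa n}\ge\frac rT\operatorname{osc}(x_{t+r})^2 .
$$

If $r<4B$, then $\operatorname{osc}(x_{t+r})^2\le\operatorname{osc}(x_t)^2\le2nU_t/\delta\le TU_t/r$. ∎

*Proof of Theorem 1.* Since $U_k\le\operatorname{osc}(x_k)^2/4$, Lemma 4 shows that any $T$ steps reduce the oscillation by at least half. Taking $x_t=\mathbf e_j$ gives the first bound, because $\bar x=\phi_t^j$ always lies between the extreme values.

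For the second bound, take $x_t=\mathbf e_j/\phi_t^j$ and put $o_r=\operatorname{osc}(x_{t+r})$. All values are nonnegative and $\bar x=1$. Therefore

$$
U_{t+r}=\sum_i\phi_{t+r}^i(x_{t+r}^i)^2-1\le\max_ix_{t+r}^i-1\le o_r .
$$

We show by induction that $o_r\le5T/r$. For $r=1$, we have $o_1\le n/\delta\le T$. For $r\ge2$, Lemma 4 applied from time $t+\lfloor r/2\rfloor$ gives

$$
o_r^2\le\frac{T\,o_{\lfloor r/2\rfloor}}{\lceil r/2\rceil}\le\frac{5T^2}{\lfloor r/2\rfloor\lceil r/2\rceil}\le\frac{25T^2}{r^2}.
$$

In particular $o_{5T}\le1$, and repeated halving gives $o_r\le\epsilon(r)$ for all $r\ge 1$. The result follows from $|[A_{k-1:t}]_{ij}/\phi_t^j-1|\le o_{k-t}$. ∎

*Remark (push-sum).* The proof applies on a finite time interval to any stochastic vectors with $\phi_t'=\phi_{t+1}'A_t$ and entries at least $\delta/n$. It does not depend on the alignment of the windows.

Let $P_k$ be the column-stochastic push-sum matrices of a $B$-strongly connected sequence. Put $y_k=P_{k-1:0}\mathbf 1$, and let $\delta=\inf_{k,i}y_k^i$ as in [8]. For fixed $k$, take $A_t=P_{k-1-t}'$ and $\phi_t=y_{k-t}/n$. These are the equal-neighbor matrices of the reversed graphs. With $\kappa=4$, we obtain for every $x$

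$$
\left|\frac{[P_{k-1:0}x]_i}{y_k^i}-\frac1n\sum_jx^j\right|\le\epsilon(k)\,\frac{\|x\|_1}n .
$$

Thus push-sum also converges on the time scale $Bn^2/\delta$.

For Theorem 2 we use Hoeffding's inequality [18]: a sum of independent variables with ranges of lengths $c_r$ exceeds its mean by $z>0$ with probability at most $\exp(-2z^2/\sum_rc_r^2)$.

*Proof of Theorem 2.* Fix $k$, $i$ and $\theta\notin\Theta^*$. Put

$$
a_{tj}=[A_{k-1:t}]_{ij},\qquad \mathcal L_t^j=\log\frac{l_j(S_t^j|\theta)}{l_j(S_t^j|\theta^*)},\qquad X=\sum_{t=1}^k\sum_ja_{tj}\mathcal L_t^j .
$$

Iterating (1) gives

$$
\log\mu_k^i(\theta)\le\log\frac{\mu_k^i(\theta)}{\mu_k^i(\theta^*)}\le\gamma_0+X .
$$

Also, $|\mathcal L_t^j|\le b$ and $\mathbb E\mathcal L_t^j=-H^j(\theta)$.

With the convention $\epsilon(0)=\infty$, we have $\sum_{r\ge0}\min\{1,\epsilon(r)\}\le7T$. Theorem 1 then yields $\sum_ta_{tj}\ge(\delta/n)\max\{k-7T,0\}$. Hence

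$$
-\mathbb EX=\sum_{t,j}a_{tj}H^j(\theta)\ge\gamma_2(k-7T). \tag{7}
$$

(a) By Theorem 1, $\sum_ja_{tj}^2\le\max_ja_{tj}\le p+\min\{1,p\,\epsilon(k-t)\}$. Since $1/n\le p\le1$ and $pT\ge1$,

$$
\sum_{t,j}a_{tj}^2\le pk+1+\int_0^{5T}\min\Big\{1,\frac{5pT}r\Big\}\,dr+2pT\le v_k .
$$

By Hoeffding's inequality, $X-\mathbb EX$ exceeds $b\sqrt{2v_k\xi_k}$ with probability at most $e^{-\xi_k}$.

(b) We use a standard Bernstein-type estimate. Let $\psi(z)=e^z-1-z$. For $0\le u\le1$ and $|z|\le b$,

$$
\psi(uz)\le u^2(1+b/2)\,\psi(z).
$$

For $z\ge0$ this follows from the power series. For $z<0$ it follows from $\psi(uz)\le u^2z^2/2$ and $\psi(z)\ge z^2/(2+|z|)$.

Correct specification gives $\mathbb Ee^{\mathcal L_t^j}=1$, so $\mathbb E\psi(\mathcal L_t^j)=H^j(\theta)$. For $0\le u\le u_0=1/(4+2b)$, it follows that

$$
\mathbb Ee^{u\mathcal L_t^j}=1-uH^j(\theta)+\mathbb E\psi(u\mathcal L_t^j)\le e^{-3uH^j(\theta)/4}.
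$$

By independence and (7), $\mathbb Ee^{u_0X}\le\exp(-\frac34u_0\gamma_2(k-7T))$. Markov's inequality shows that the bound in (b) fails with probability at most $e^{-\xi_k}$.

In both cases a union bound completes the proof, since $nm\sum_ke^{-\xi_k}<\rho$. ∎

## V. Worst-Case Networks

*Proof of Theorem 3.* Start with an undirected path on $q=n-2h$ nodes. Call one endpoint $u_h$, and add nodes $u_0,\dots,u_{h-1}$. Let $u_r$ listen to $u_{r+1}$ for $0\le r<h$, and to $u_0$ for $1\le r\le h$. Attach a mirror copy of these $h$ nodes at the other endpoint. Let $W$ be the equal-neighbor matrix of this strongly connected graph. Set $A_k=W$ when $B$ divides $k$, and $A_k=I$ otherwise.

Put $g=1$ on the path, and $g(u_r)=2^{h-1-r}$ for $r<h$ at both ends. Direct substitution shows that $(|\mathcal N_i|-1)g(i)$ equals the sum of $g$ over the other nodes that listen to $i$. Hence the stationary distribution of $W$ is

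$$
\pi^i=\frac{|\mathcal N_i|\,g(i)}Z,\qquad Z=3n+5\cdot2^h-6h-6 .
$$

Thus $\phi_t=\pi$ and $\delta=3n/Z$.

Let $F$ consist of the added nodes at one end and the nearest $\lceil q/3\rceil$ path nodes. Let $\tilde F$ be its mirror image. Each set has $\pi$-measure at least $1/3$, and their distance along the path is

$$
\ell=q+1-2\lceil q/3\rceil\ge(q-1)/3\ge n/8 .
$$

Run the Markov chain $Y$ with transition matrix $W$ from $\pi$. To pass from $F$ to $\tilde F$, it must at some step leave $F$ and then reach $\tilde F$ before returning. It leaves $F$ at a given step with probability $1/Z$. By the gambler's ruin formula, it then succeeds with probability $1/\ell$. Therefore

$$
\mathbb P(Y_0\in F,\ Y_w\in\tilde F)\le\frac w{Z\ell}.
$$

For $w=\lfloor\tau/B\rfloor$ we have $A_{\tau:1}=W^w$, so the left side is at least $\pi(F)\pi(\tilde F)/2\ge1/18$. Hence $\tau\ge BZ\ell/18\ge Bn^2/(48\delta)$. ∎

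*Proof of Theorem 4.* Each row contributes at most $\operatorname{osc}(x)^2/4$ to $\mathcal E_W(x)$, so the two-node graph shows that $\kappa^*(n)\ge1$. The upper bound is then Theorem 1 with $\kappa=4\kappa^*(n)$ and $\delta=1$.

For the lower bound, let $G$ attain $\kappa_0=\kappa^*(\lfloor n/3\rfloor)$, and put $s=|G|$ and $W=W(G)$. Choose $v$ attaining $R(W)$, normalized to have minimum $v^a=0$ and maximum $v^{a'}=1$. Since $0\preceq W\preceq I$,

$$
v'(I-W)v\le v'(I-W^2)v=\frac1{\kappa_0s}.
$$

Let $q=\lfloor(n-1)/(3(s-1))\rfloor\ge1$. Join $3q$ copies of $G$ in series, identifying node $a'$ of each copy with node $a$ of the next. The result has $N=3q(s-1)+1$ nodes, and $n/2<N\le n$. In each window, activate the odd copies at the first step, the even copies at the second, and no links afterwards.

Define $x$ to be $0$ on the first $q$ copies and $1$ on the last $q$. On copy $q+r$, for $1\le r\le q$, let $x=(r-1+v)/q$. Over any $B$ consecutive steps, the terms $x'(I-A_k)x$ sum to at most $1/(\kappa_0qs)$.

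For symmetric $A$ with $0\preceq A\preceq I$, convexity of the square in an eigenbasis gives

$$
\|Az-(I-A)x\|_2^2\le\|z\|_2^2+x'(I-A)x .
$$

Apply this successively to the differences $z=A_{k-1:t}x-x$. Whenever $k-t\le wB$, we obtain

$$
\|A_{k-1:t}x-x\|_2^2\le\frac w{\kappa_0qs}.
$$

Let $F$ and $\tilde F$ be the node sets of the first and last $q$ copies. Their common size $c=q(s-1)+1$ satisfies $N/3\le c\le qs$. Take $w=\lfloor\kappa_0n^2/144^2\rfloor$. For $0\le k-t\le wB$,

$$
\frac1{c^2}\sum_{i\in F,\,j\in\tilde F}[A_{k-1:t}]_{ij}\le\frac1{c^2}\sum_{i\in F}[A_{k-1:t}x]_i\le\frac1{c^2}\sqrt{\frac{cw}{\kappa_0qs}}\le\frac9{N^2}\sqrt{\frac w{\kappa_0}}\le\frac1{8N}. \tag{8}
$$

Since $\phi_t^j=1/N$, this proves $\tau\ge wB$.

Finally, fix $k\le wB$. Summing (8) over $t$ gives agents $i,j$ with $\sum_{t=1}^k[A_{k-1:t}]_{ij}\le k/(8N)$. Give agent $j$ the true likelihood $(3/4,1/4)$ and the alternative $(1/4,3/4)$, and let all other agents be uninformed. Then $\gamma_2=(\log3)/(2N)$ and $\mathcal L_t^j\ge-\log3$. Agent $i$'s log-odds for the wrong hypothesis are therefore at least $-k\gamma_2/4$, which gives the last claim. ∎

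*Example (the spectral gap does not suffice).* Modify the lazy Metropolis rule so that an edge joining a leaf to a node of degree $d$ has weight $1/(2d^2)$. On a connected graph with $s\ge3$ nodes, put $Q=x'(I-W)x$.

Shortest paths between non-leaves avoid leaves. By (2), the squared oscillation of $x$ on the non-leaves is at most $8sQ$. The squared differences along leaf edges sum to at most $2s^2Q$. Hence, for any non-leaf $a$,

$$
\sum_i(x^i-x^a)^2\le 2s\cdot8sQ+2\cdot2s^2Q=20s^2Q .
$$

The spectral gap is therefore at least $1/(20s^2)$, and $\tau^*(n,1)=O(n^2\log n)$.

On a star with $s$ nodes, however, the indicator $x$ of a leaf has $\mathcal E_W(x)\le2Q=(s-1)^{-2}$. Thus $\kappa^*(s)\ge(s-1)^2/s$, and Theorem 4 gives $\tau^*(n,2)=\Omega(n^3)$.

## VI. Conclusions and Future Work

For equal-neighbor weights on time-varying directed graphs, the delay is $O(Bn^2/\delta)$, and this order is attained. Small weights impose no further cost. For symmetric lazy rules, the worst time-varying network is described by resistances on fixed graphs, and the Metropolis rules are never more than a constant factor slower than a path activated once per window.

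Several questions remain. We have not optimized the constants. Theorem 3 reaches $\delta$ of order $n2^{-n/4}$, while time-varying graphs can have smaller $\delta$, and we do not know whether Theorem 1 stays sharp there. It would also be useful to replace the smallest influence by a quantity that reflects where in the network the agents of small influence are located.
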